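# How Much Must a Platform Measure? Tight Bounds for Deterministic Information-Sharing Mechanisms in Routing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the routing game of Li and Duan, a continuum of users travels over $k$ parallel paths at negligible cost and pools the point-of-interest (PoI) information it collects. Their side-payment mechanism consults only the costs and the ranking of the paths by average preference. We determine what a ranking can achieve and how quickly numerical data improves on it. We consider all deterministic mechanisms that know the ranking, take $q$ exact adaptive linear measurements of the average preferences and the concave collection curve, and then impose flow-dependent access fractions and payments. For $q=0$, the optimal price of anarchy (PoA) is the value of an explicit linear program and equals $(1+\ln\ln k+o(1))/\ln k$. It is at least $1/2$ exactly when $k\le16$, so the guarantee of $1/2$ previously stated for all $k$ cannot hold. With $L=\ln k/(q+1)$, the optimal PoA is $\Theta(\ln L/L)$ as $L\to\infty$, with leading constant $1$ if also $q\to\infty$. This limit persists if the platform is given either all preferences or the whole curve. For large $k$ and $\ln k\le q\le\sqrt k$, the optimal PoA is $1-\Theta(L^2)$.

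## I. Introduction

A crowdsourced map is only as good as the routes its contributors take. Left alone, travelers pick the cheapest route and report the same PoIs many times. A platform can redirect them by charging them or by withholding part of the shared data, but it must first decide where they should go.

That decision depends on how much users value each path and on how fast the information along a path saturates. With slow saturation, everyone should take the most valued path. With fast saturation, users should spread widely. A platform may know which paths are more popular than others while having few numbers on either quantity. We ask how many numbers it needs.

Li, Courcoubetis and Duan [2] introduced side payments and content restriction for information-sharing routing games, with a known type distribution. Li and Duan [1] formulated the game with $k$ paths and path-specific preferences. They state a PoA of $1/4$ for Adaptive Information Restriction (AIR) and $1/2$ for Adaptive Side-Payment (ASP), for every concave collection curve. ASP uses the preferences only to sort the paths and never reads the curve, which suggests our question. The value of a designer's information has also been studied for congestion tolls [3].

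The loss from knowing only rankings is called distortion in social choice [4]. That literature uses harmonic weights [5] and supplements rankings with value queries [6]. The closest result is due to Amanatidis, Filos-Ratsikas and Voudouris [7]. For randomized one-sided matching of $n$ items with $q$ value queries per agent, they prove distortion $\Theta\big(\log n/(q\log(1+\frac{\log n}{q}))\big)$, using geometrically growing blocks in the lower bound. Our rate for few measurements has the same form. Our problem has an unknown concave objective, allows arbitrary linear measurements, and lets the equilibrium itself react to the hidden data. We also obtain leading constants and the near-optimal regime. Logarithmic guarantees holding simultaneously for all symmetric concave objectives are due to Goel and Meyerson [8].

Our results are summarized in Table I. As in [1], the PoA lies in $[0,1]$, so impossibility results are upper bounds.

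**Table I.** Optimal PoA of deterministic mechanisms that know the ranking, under negligible costs, with $L=\ln k/(q+1)$.

| Measurements | Optimal PoA | Location |
|---|---|---|
| $q=0$ | exactly $\rho_k=\frac{1+\ln\ln k+o(1)}{\ln k}$ | Theorem III.2 |
| $q\ge1$, $L\to\infty$ | between $(1-o(1))\frac{q}{q+1}\frac{\ln L}{L}$ and $(1+o(1))\frac{\ln L}{L}$ | Theorem III.5 |
| $\ln k\le q\le\sqrt k$, $k$ large | $1-\Theta(L^2)$ | Theorem IV.2 |

A constant PoA thus requires, and is achieved by, order $\log k$ measurements. Knowing both the preferences and the curve permits a PoA arbitrarily close to $1$. Knowing just one of them is, to first order, no better than knowing the ranking. Section V explains how these results correct the multi-path guarantees of [1].

We borrow three classical tools: greedy marginal allocation [9], adaptive approximation of concave curves [10], and the indistinguishability argument for linear information [11].

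Section II gives the model. Sections III and IV treat few and many measurements. Section V gives numerical consequences, and Section VI concludes.

## II. The Model and Preliminaries

We use the game of [1]. A unit mass of users chooses among paths $P_1,\dots,P_k$ with public costs $c_j\ge0$, the largest being $c_{\max}$. Type $i$ has mass $\eta_i$ and preferences $w_{ij}\ge0$ with $\sum_jw_{ij}=1$. The collection curve $U:[0,1]\to\mathbb R$ is continuous, concave and non-decreasing, with $U(0)=0<U(1)$. A flow is a probability vector $x$, and it gives type $i$ the utility $\mathcal U_i(x)=\sum_jw_{ij}U(x_j)$.

The *utility weight* of $P_j$ is $a_j=\sum_i\eta_iw_{ij}$. Paths are labeled so that $a_1\ge\dots\ge a_k$, with ties broken arbitrarily, and this labeling is the *ranking*. Put
$$V(x)=\sum_ja_jU(x_j),\qquad V^*=\max_xV(x),\qquad SW^*=\max_x\{V(x)-c\cdot x\}.$$
By the rearrangement inequality, $V$ has a non-increasing maximizer $x^*$. We write $u_r$ for the uniform flow on the first $r$ paths and $H_k=\sum_{j\le k}1/j$.

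We repeatedly use
$$U(t)\ge U(\tau)\min\{1,t/\tau\},\qquad \sum_ja_jv_j=\sum_r(a_r-a_{r+1})\sum_{j\le r}v_j, \tag{1}$$
where $a_{k+1}=0$. Since $V^*\ge V(u_k)\ge U(1)/k$, we also have
$$\big(1-kc_{\max}/U(1)\big)V^*\le SW^*\le V^*. \tag{2}$$

A *rule* consists of arbitrary functions $\gamma_j(x)\in[0,1]$ and $\pi_j(x)\in\mathbb R$, the access fractions and payments. The payoff of type $i$ on $P_j$ is
$$\gamma_j(x)\,\mathcal U_i(x)-c_j-\pi_j(x). \tag{3}$$
In an *equilibrium*, every user takes a path that maximizes (3) at the resulting flow $x$. Its welfare is the total payoff excluding transfers, which is at most $V(x)$.

**Definition II.1.** A *measurement* is a real function of $(a,U)$ that is affine in each argument when the other is fixed. A *$q$-measurement mechanism* is deterministic. It receives the costs and the ranking, adaptively takes at most $q$ exact measurements, and outputs a rule under which an equilibrium exists.

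Examples of measurements are a weight $a_j$, a sum of weights, a value $U(t)$, and the utility $\sum_ja_jU(t_j)$ of a trial deployment.

**Definition II.2.** The *PoA* of a mechanism is the limit, as $\delta\downarrow0$, of the infimum of (equilibrium welfare)$/SW^*$ over all equilibria of all instances with $c_{\max}\le\delta U(1)$. We write $\mathrm{PoA}^*(k,q)$ for its supremum over $q$-measurement mechanisms.

Our mechanisms have the three properties required in [1]. Payments sum to zero at every flow (budget balance, BB). Equilibrium payoffs are non-negative for small $\delta$ (individual rationality, IR). Users report nothing and best-respond under their true preferences (incentive compatibility, IC). Our upper bounds use neither BB nor IR.

Enforcing a chosen flow is routine. Part (i) below is a $k$-path analogue of [2, Proposition 3].

**Lemma II.3.** Let $y$ be a flow with positive entries.

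(i) A BB payment rule has $y$ as its unique equilibrium flow, with welfare $V(y)-c\cdot y$. It satisfies IR if $c_{\max}\le U(1)\min_jy_j$.

(ii) Suppose $w_{\min}=\min_{i,j}w_{ij}>0$ and $\theta=c_{\max}/(w_{\min}U(1))\le1/3$. A rule without payments has an equilibrium, and all its equilibria satisfy IR and have welfare at least $(1-3\theta)V(y)$.

Both rules depend only on $y$ and $c$.

*Proof.* (i) Set $\gamma_j=1$, $\sigma_j=x_j-y_j-c_j$ and $\pi_j=\sigma_j-\sum_lx_l\sigma_l$. This is BB, and users seek the paths minimizing $x_j-y_j$. If $x\ne y$, a used path has $x_j>y_j$ while another has $x_l<y_l$, so $x$ is not an equilibrium. At $x=y$, every path gives $\mathcal U_i(y)-c\cdot y\ge U(1)\min_jy_j-c_{\max}$.

(ii) Put $\xi_j=x_j/y_j$ and $\gamma_j=(1+\min_l\xi_l)/(1+\xi_j)$. Payoffs are continuous, so Kakutani's theorem gives an equilibrium. At every flow, $\mathcal U_i(x)\ge w_{\min}U(1)$ by (1), and some path has $\gamma_j=1$. Each equilibrium payoff is therefore at least $(1-\theta)\mathcal U_i(x)$, and each used path has $\gamma_j\ge1-\theta$. Some used path has $\xi_j\ge1$, so $\min_l\xi_l\ge1-2\theta$. Hence $V(x)\ge(1-2\theta)V(y)$, and the welfare bound follows. ∎

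It thus suffices to find a target $y$ with large $V(y)/V^*$, whose entries have a positive lower bound independent of the instance.

For upper bounds, we must allow for the rule's ability to react to hidden data through (3). We show that this is worth at most one more measurement. A *linear family* is a set of one-type instances with a common ranking, indexed by a simplex $\Sigma=\{z\ge0:\omega\cdot z=\text{const}\}$ with $\omega>0$. One of $a$ and $U$ is fixed, and the other depends linearly on $z$.

**Lemma II.4.** Let $z^0$ index an instance with positive weights in a linear family. Suppose that for any $q+1$ affine functions, some $z\in\Sigma$ agrees with $z^0$ on all of them and has $V^*_{z^0}\le\beta V^*_z$. Then every $q$-measurement mechanism has PoA at most $\beta$, even if it is told the fixed component.

*Proof.* Fix the costs and multiply all curves by a large number $S$. Run the mechanism on $z^0$ and let $x$ be an equilibrium flow. Apply the hypothesis to the measurements taken and to the function $z\mapsto V_z(x)$. Put $z'=(1-\varepsilon)z+\varepsilon z^0$.

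On $z'$, the mechanism receives the same answers, so it takes the same measurements and outputs the same rule. The single type has the same utility at $x$, so $x$ is still an equilibrium. Its welfare is at most
$$V_{z'}(x)=V_{z^0}(x)\le\beta V_z^*\le\beta V^*_{z'}/(1-\varepsilon).$$
The quantity $w_{\min}U(1)$ at $z'$ is at least $\varepsilon$ times its value at $z^0$, so it grows without bound with $S$. Let $S\to\infty$, use (2), and let $\varepsilon\to0$. ∎

We apply this lemma with a standard fact: a vertex of a polytope given by $z\ge0$ and $t$ equations has at most $t$ nonzero coordinates.

**Remark II.5.** All our hard instances have $\theta\to0$. By Lemma II.3(ii), Table I also describes mechanisms without money if negligible cost is read as $\theta\to0$. Some such condition is needed. If nobody values the unique cheapest path, crowding onto it is an equilibrium under any access fractions.

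## III. New Mechanism for Few Measurements: Harmonic Routing

### A. Warm-up: The Ranking Alone

For $\Lambda\ge1$, let $p(\Lambda)$ be the unique root in $(0,1]$ of $p\ln(e\Lambda/p)=1$. As $\Lambda\to\infty$,
$$1/p(\Lambda)=\ln\Lambda+O(\ln\ln\Lambda).$$
Given $R>0$ and a positive integer $T\le\Lambda R$, the *harmonic vector* with parameters $(T,R,\Lambda)$ is
$$y_j=\int_{j-1}^{j}\min\Big\{\frac1R,\frac pu\Big\}\,du\qquad(1\le j\le T),\qquad p=p(\Lambda).$$
Extending the integral to $\Lambda R$ shows that $\sum_jy_j\le p\ln(e\Lambda/p)=1$.

The next lemma allows extra mass, by a factor $C$, for use in Section III-B.

**Lemma III.1.** Let $\mu>0$, $1\le C\le1/p$ and $C\mu\le1$. Let $x\ge0$ satisfy $\sum_{j\le T}x_j\le\mu$ and $\max_jx_j\le\mu/R$. For all $b_1\ge\dots\ge b_T\ge0$,
$$\sum_jb_jU(C\mu y_j)\ge Cp\ln\frac{e}{Cp}\cdot\sum_jb_jU(x_j).$$

*Proof.* By (1), it suffices to compare unweighted sums over each prefix $j\le r$. Put $r'=\max\{r,R\}$ and $\tau=\mu/r'$. The mean of $x_1,\dots,x_r$ is at most $\tau$, so $\sum_{j\le r}U(x_j)\le rU(\tau)$. By (1) and Jensen's inequality,
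$$\sum_{j\le r}\frac{U(C\mu y_j)}{U(\tau)}\ge\sum_{j\le r}\min\{1,Cr'y_j\}\ge\int_0^r\min\Big\{1,\frac{Cr'}R,\frac{Cr'p}u\Big\}du.$$
Since $Cr'\ge R$ and $r'\ge r$, the integral is at least
$$\int_0^r\min\{1,Cpr/u\}\,du=r\,Cp\ln\frac e{Cp}.\qquad∎$$

Define
$$f_r(y)=\sum_{j\le r}\min\{y_j,1/r\},\qquad \rho_k=\max_{\text{flows }y}\ \min_{1\le r\le k}f_r(y). \tag{4}$$
This is a linear program of size $O(k^2)$.

**Theorem III.2.** For every $k\ge2$, $\mathrm{PoA}^*(k,0)=\rho_k$. With $p=p(k)$,
$$p\ln\frac ep\le\rho_k\le\frac{1+\ln\lceil H_k\rceil}{H_{k+1}-1}. \tag{5}$$
Hence $\rho_k=(1+\ln\ln k+o(1))/\ln k$.

*Proof.* **Achievability.** Let $y$ solve (4). For every $r$,
$$\sum_{j\le r}U(y_j)\ge f_r(y)\,rU(1/r)\ge\rho_k\sum_{j\le r}U(x_j^*).$$
So $V(y)\ge\rho_kV^*$ by (1). Enforce $(1-\varepsilon)y+\varepsilon u_k$ by Lemma II.3 and let $\varepsilon\to0$.

**Impossibility.** Fix the costs and the ranking, and hence the rule. Let $b$ be a positive, strictly decreasing probability vector. Take an equilibrium flow $x$ for the single type $b$ and the curve $U(t)=St$. The users' utility there is some $v\ge Sb_k$.

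Choose $r$ with $f_r(x)\le\rho_k$, and consider the one-type instance
$$a=(1-\varepsilon)u_r+\varepsilon b,\qquad \widetilde U(t)=(1-\varepsilon)\min\{rt,1\}+\varepsilon t.$$
Its utility $\tilde v$ at $x$ lies in $(0,1]$ and is at most $\rho_k+2\varepsilon$. Its utility at $u_r$ is at least $(1-\varepsilon)^2$.

Multiply $\widetilde U$ by $v/\tilde v\ge Sb_k$. All payoffs at $x$ now equal the original ones, so $x$ is an equilibrium with $V(x)/V^*\le(\rho_k+2\varepsilon)/(1-\varepsilon)^2$. Let $S\to\infty$ and then $\varepsilon\to0$.

**Estimates.** For the left side of (5), use the harmonic vector $(k,1,k)$. Apply Lemma III.1 with $C=\mu=1$, $b=x=u_r$ and $U(t)=\min\{t,1/r\}$.

For the right side, let $B=\lceil H_k\rceil$. Every flow $y$ satisfies
$$\sum_{r=1}^k\frac{f_r(y)}{r+1}\le\sum_j\Big(\sum_{r=j}^{Bj-1}\frac{y_j}{r+1}+\sum_{r\ge Bj}\frac1{r(r+1)}\Big)\le\ln B+\frac{H_k}B.$$
The coefficients on the left sum to $H_{k+1}-1$. ∎

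### B. Generalization: Window Design for $q$ Measurements

We split the ranking into windows of equal logarithmic length. The flow is harmonic within each window, and trial deployments decide how much mass each window receives.

Let $q\ge1$, and let $L=\ln k/(q+1)$ exceed a sufficiently large absolute constant. Set
$$\varepsilon=\frac1{\ln L},\quad s=q-\lfloor\varepsilon q\rfloor,\quad N=\lfloor\varepsilon q\rfloor+1,\quad D=k^{1/s},\quad\Lambda=\frac{2D}\varepsilon.$$
For $1\le h\le s$, let $J_h=\{j:D^{h-1}<j\le D^h\}$, with $j=1$ added to $J_1$, and let $R_h=\varepsilon D^{h-1}/2$. Since $D\ge4$,
$$D^h/2\le|J_h|\le D^h=\Lambda R_h.$$
Let $(y_j)_{j\in J_h}$ be the harmonic vector $(|J_h|,R_h,\Lambda)$, and put $g_h(t)=\sum_{j\in J_h}a_jU(ty_j)$. Each value of $g_h$ is one measurement.

**Mechanism 1 (Harmonic Routing).**

1. Start with $t_1=\dots=t_s=0$.
2. Repeat $N$ times: add $1/N$ to a $t_h$ maximizing $g_h(t_h+1/N)-g_h(t_h)$.
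3. Give each path $j\in J_h$ the mass $(1-\varepsilon)t_hy_j+\varepsilon/k$. Put any remainder on $P_1$, and enforce this flow by Lemma II.3.

**Proposition III.3.** Mechanism 1 uses $q$ measurements and has PoA at least $(1-o(1))\,q\ln L/\ln k$ as $L\to\infty$, uniformly in $q\ge1$.

*Proof.* The first round takes $s$ measurements and each later round takes one, for a total of $s+N-1=q$.

Each $g_h$ is concave and non-decreasing, so Step 2 selects the $N$ largest increments on the grid of multiples of $1/N$. Let $\tilde g_h$ be the linear interpolation of $g_h$ on that grid. Whenever $\mu_h\ge0$ and $\sum_h\mu_h\le1$,
$$\sum_hg_h(t_h)\ge\sum_h\tilde g_h(\mu_h), \tag{6}$$
because the right side combines increments with coefficients in $[0,1]$ that total at most $N$.

Let $x=(1-2\varepsilon)x^*$, and let $X_h$ be its mass on $J_h$, with $X_0=0$. Choose
$$\mu_h=X_h+\varepsilon X_{h-1}+\varepsilon/s.$$
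These sum to at most $(1+\varepsilon)(1-2\varepsilon)+\varepsilon\le1$. For $h\ge2$ and $j\in J_h$, monotonicity of $x$ gives
$$x_j\le X_{h-1}/|J_{h-1}|\le\mu_h/R_h.$$
The bound $x_j\le\mu_1/R_1$ holds on $J_1$ because $R_1<1$.

Round $\mu_h$ up to the grid and write the result as $C_h\mu_h\le1$. Since $\mu_h\ge\varepsilon/s$ and $N\ge\varepsilon s$, we have $1\le C_h\le1+\varepsilon^{-2}\le e\varepsilon^{-2}$. Also $p=p(\Lambda)=(1+o(1))q/\ln k$, so $C_hp\le1$ for large $L$. Concavity and Lemma III.1 give
$$\tilde g_h(\mu_h)\ge\frac{g_h(C_h\mu_h)}{C_h}\ge p\ln\frac{\varepsilon^2}p\cdot\sum_{j\in J_h}a_jU(x_j).$$
By (6), the enforced flow has value at least $(1-\varepsilon)(1-2\varepsilon)\,p\ln(\varepsilon^2/p)\,V^*$. Finally, $\ln(\varepsilon^2/p)=(1-o(1))\ln L$. ∎

For the converse, we build an instance with $n$ equally attractive scales of diversification. An indistinguishable instance concentrates their combined value on $q+1$ of them.

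**Proposition III.4.** Let $q\ge0$, $A\ge2$ and $K\ge1$ be integers with $k\ge(KA^4)^{K(q+1)}$. Every $q$-measurement mechanism has PoA at most
$$\Big(\frac A{A-1}\Big)^3\frac1K.$$
This holds even if it is told $U$, or instead is told all preferences and $U(1)$.

*Proof.* Put $d=q+1$, $n=Kd$, $M=KA^2$ and $\kappa=A/(A-1)$. Then $k\ge A^{2n}M^n\ge2nAM^n$. For $z=(z_0,\dots,z_n)\ge0$, define
$$a^z_j=z_0A^{-n-1}+\sum_{h=1}^nz_hA^{-h}\,\mathbb 1[j\le M^h],$$
$$U^z(t)=z_0t+\sum_{h=1}^nz_hA^h\min\Big\{t,\frac1{dM^h}\Big\}.$$
We use two linear families, both with base point $\mathbf 1=(1,\dots,1)$.

- The first is $(a^z,U^{\mathbf 1})$, subject to $\sum_ja_j^z=\sum_ja_j^{\mathbf 1}$. Here $\omega_0=kA^{-n-1}$ and $\omega_h=(M/A)^h$.
- The second is $(a^{\mathbf 1},U^z)$, subject to $U^z(1)=U^{\mathbf 1}(1)$. Here $\omega_0=1$ and $\omega_h=(A/M)^h/d$.

We omit the division of the weights by their common sum, which changes no ratio. In both families,
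$$\omega_0\ge2n\,\omega_h\qquad(1\le h\le n). \tag{7}$$

**The base instance has a small optimum.** Cut the paths into $n+1$ blocks ending at $M,M^2,\dots,M^n,k$. For $j$ in block $h$,
$$a_j^{\mathbf 1}\le\kappa A^{-h},\qquad U^{\mathbf 1}(x_j)\le\kappa A^hx_j+\frac1d\sum_{l=h+1}^n(A/M)^l.$$
The terms linear in $x$ contribute at most $\kappa^2$ to $V(x)$. The constant terms vanish for $h\ge n$. A block $h<n$ has at most $M^h$ paths, so its constant terms contribute at most
$$\frac{\kappa}{d(KA-1)}\le\frac\kappa{n(A-1)}.$$
Thus $V^*_{\mathbf 1}\le\kappa^2+\kappa/(A-1)\le\kappa^3$.

**An indistinguishable instance has a large optimum.** Fix any $d$ affine functions. The points of $\Sigma$ that agree with $\mathbf 1$ on them form a polytope given by $z\ge0$ and $d+1$ equations. Let $z$ be a vertex maximizing $\sum_{h\ge1}z_h$. This sum is at least $n$, and $z$ has at most $d+1$ nonzero coordinates.

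If $z_0>0$, at most $d$ of $z_1,\dots,z_n$ are nonzero. If $z_0=0$, then $\omega\cdot z\ge\omega_0$ and (7) give $\sum_{h\ge1}z_h\ge2n$, and the $d$ largest terms carry at least half of this sum. In either case, some $Z\subseteq\{1,\dots,n\}$ of size $d$ has $\sum_{h\in Z}z_h\ge n$.

Take the flow $x=\frac1d\sum_{h\in Z}u_{M^h}$. For $h\in Z$ and $j\le M^h$, we have $x_j\ge1/(dM^h)$. In $V_z(x)$, the $h$-th term of the weights times the $h$-th term of the curve therefore sums over $j$ to $z_h/d$. All other products are non-negative, so $V_z^*\ge n/d=K$. Lemma II.4 completes the proof. ∎

**Theorem III.5.** As $L=\ln k/(q+1)\to\infty$, uniformly in $q\ge0$,
$$(1-o(1))\frac{\max\{q,1\}}{q+1}\cdot\frac{\ln L}L\le\mathrm{PoA}^*(k,q)\le(1+o(1))\frac{\ln L}L.$$
The upper bound also holds for mechanisms told $U$, or told all preferences and $U(1)$. Moreover, $\mathrm{PoA}^*(k,q)$ stays bounded away from zero if and only if $q+1=\Omega(\log k)$.

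*Proof.* The lower bound follows from Theorem III.2 and Proposition III.3. For the upper bound, take $A=\lceil\ln L\rceil$ and $K=\lfloor L/(\ln L+4\ln A)\rfloor$. Then $K\ln(KA^4)\le L$, so Proposition III.4 applies. It gives the stated bound because $A\to\infty$ and $K=(1-o(1))L/\ln L$.

It remains to show that bounded $L$ gives a constant PoA. Suppose $L\le L_1$, with $L_1$ a large constant. If $\ln k<2L_1$, use $\rho_k\ge1/k$. Otherwise use only $q'=\lfloor\ln k/L_1\rfloor-1\le q$ measurements. Then $\ln k/(q'+1)\in[L_1,2L_1]$, and Proposition III.3 applies. ∎

## IV. New Mechanism for Many Measurements: Adaptive Interpolation

### A. Warm-up: A Single Concave Curve

The following is a version of the classical quadratic convergence of adaptive interpolation [10] that uses function values only.

**Lemma IV.1.** Let $F$ be concave and non-decreasing on $[0,2t]$, with $F(0)=0<F(t)$, and let $0<\varepsilon\le1/2$. Then $O(\varepsilon^{-1/2})$ adaptive evaluations give a piecewise linear interpolant with $(1-\varepsilon)F\le\widehat F\le F$ on $[t,2t]$.

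*Proof.* The *gap* of an interval is the excess of $F$ over its chord at the midpoint. Starting from $[t,2t]$, bisect each interval whose gap exceeds $\varepsilon F(t)/2$. On an unsplit interval, concavity bounds the chord's error by twice the gap, and hence by $\varepsilon F$.

The gap equals a quarter of the interval's length times the difference between the chord slopes of its two halves. Chord slopes are non-increasing from left to right and lie in $[0,F(t)/t]$. The gaps at depth $i$ therefore sum to at most $2^{-i}F(t)/4$. So at most $\min\{2^i,2^{-i}/\varepsilon\}$ intervals are split at depth $i$, and these counts sum to $O(\varepsilon^{-1/2})$. ∎

### B. General Case: Unknown Weights and Curve

Because the paths are ranked, the cumulative weight $\Phi(t)=\int_0^ta_{\lceil u\rceil}\,du$ is also concave. Each of its values is a measurement.

**Mechanism 2 (Adaptive Interpolation).**

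1. Apply Lemma IV.1 to $\Phi$ on $[k/2,k],[k/4,k/2],\dots$ until $[1,k]$ is covered.
2. Apply it to $U$ on $[1/2,1],[1/4,1/2],\dots$ until $[\varepsilon/k,1]$ is covered.
3. Join both interpolants to the origin and put $\hat a_j=\widehat\Phi(j)-\widehat\Phi(j-1)$.
4. Maximize $\widehat V(x)=\sum_j\hat a_j\widehat U(x_j)$ over flows with $x_1\ge\dots\ge x_k\ge\varepsilon/k$. Enforce a maximizer by Lemma II.3.

**Theorem IV.2.** For $0<\varepsilon\le1/2$, Mechanism 2 uses $O(\varepsilon^{-1/2}\log(k/\varepsilon))$ measurements and has PoA at least $(1-\varepsilon)^3$. For sufficiently large $k$ and $\ln k\le q\le\sqrt k$,
$$\mathrm{PoA}^*(k,q)=1-\Theta(L^2),$$
with absolute constants. The upper bound holds even for mechanisms told $U$.

*Proof.* **Achievability.** The number of measurements follows from Lemma IV.1. For any flow allowed in Step 4, setting $x_{k+1}=0$,
$$\widehat V(x)=\sum_r\widehat\Phi(r)\big(\widehat U(x_r)-\widehat U(x_{r+1})\big).$$
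The differences are non-negative, so $\widehat V(x)$ lies between $1-\varepsilon$ and $1$ times $\sum_ja_j\widehat U(x_j)$. Hence $(1-\varepsilon)^2V(x)\le\widehat V(x)\le V(x)$. The flow $(1-\varepsilon)x^*+\varepsilon u_k$ is allowed, so the maximizer has value at least $(1-\varepsilon)^3V^*$.

Now take $\varepsilon=(C_0L)^2$ for a large constant $C_0$. If $\varepsilon>1/2$, a loss of $O(L^2)$ is trivial. Otherwise $q\le\sqrt k$ gives $\log(k/\varepsilon)=O(\log k)$, so at most $q$ measurements are used.

**Impossibility.** Fix $U(t)=\sqrt t$, so that $V^*=\|a\|_2$ by Cauchy–Schwarz. Take base weights $b_j=j^{-1/2}$, again omitting normalization. The non-negative, non-increasing vectors with the same sum as $b$ form a linear family with coordinates $z_r=a_r-a_{r+1}$.

Fix any $q+1$ affine functions. Consider the members that agree with $b$ on them and also satisfy $a\cdot b=\|b\|_2^2$. Let $a$ be a vertex of this polytope. It has at most $q+3$ nonzero drops $z_r$, and
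$$\|a\|_2^2=\|b\|_2^2+\|a-b\|_2^2,\qquad\|b\|_2^2=H_k. \tag{8}$$

Let $n=\Theta(\log k)$ be the number of integers $i$ with $k^{3/4}\le2^i\le k/2$. Let $B$ be the least power of two with $nB\ge2(q+3)$. Then $B=\Theta(1/L)$, and $B\le k^{3/4}/2$ for large $k$. For each such $i$, cut $(2^i,2^{i+1}]$ into $B$ runs of $\ell=2^i/B\ge2$ consecutive indices. The vector $a$ is constant on at least $nB/2$ of these runs.

Within such a run, consecutive entries of $b$ differ by at least $g=\frac12\,2^{-3(i+1)/2}$. The squared distance of $b$ from any constant on the run is therefore at least
$$\frac1\ell\sum_{j<j'}(b_j-b_{j'})^2\ge g^2\,\frac{\ell(\ell^2-1)}{12}\ge\frac1{512B^3}.$$
Thus $\|a-b\|_2^2\ge n/(1024B^2)=\Omega(L^2H_k)$. Since $L\le1$, (8) gives $\|b\|_2/\|a\|_2\le1-\Omega(L^2)$. Apply Lemma II.4. ∎

## V. Numerical Examples

For moderate $k$, the ranking alone does well. The left side of (5) gives $\rho_6>0.57$, which covers the network size used in the experiments of [1]. It also gives $\rho_{1000}>0.32$ and $\rho_{60000}>0.25$. The threshold for $1/2$ can be found exactly.

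**Proposition V.1.** A $0$-measurement mechanism with PoA at least $1/2$ exists if and only if $k\le16$.

*Proof.* For $k\ge17$, every flow satisfies
$$f_1+f_4+f_{17}\le y_1+\Big(\frac14+\sum_{j=2}^4y_j\Big)+\Big(\frac4{17}+\sum_{j\ge5}y_j\Big)=\frac{101}{68}<\frac32.$$
So $\rho_k<1/2$.

For $k=16$, take $y_1=\frac12$ and $y_2=y_3=y_4=\frac1{12}$. Take $y_j=\frac1{j(j-1)}$ for $5\le j\le12$ and $y_j=\frac4{j(j-1)}$ for $13\le j\le16$. These entries are positive and sum to one. Telescoping gives $f_2=7/12$ and $f_r=1/2$ for all other $r$. For smaller $k$, move the unused mass to $P_1$. The achievability argument of Theorem III.2 applies directly to these flows. ∎

**Remark V.2.** ASP, with the thresholds of [1, Theorem IV.6], uses only the costs and the ranking. Its stated guarantee therefore fails for $k\ge17$, and no rule with the same inputs can restore it. The proof in [1] uses $\sum_jU(x_j)\le U(1)$, whereas concavity gives the reverse inequality.

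The guarantee for AIR in [1, Theorem III.6] also needs a restriction. If every type has mass below $3/4$, its access fractions sum to one. With zero costs, the flow with $x_j/\sum_{l\ge j}x_l=(k-j)/(k-j+1)$ for $j<k$ makes every fraction $1/k$ and is an equilibrium. The total payoff is then at most $SW^*/k$, which is below $SW^*/4$ for $k\ge5$.

## VI. Concluding Remarks

Under negligible costs, either payments or, with positive preferences, access restrictions can steer users to a chosen flow. What limits a deterministic mechanism is its knowledge of which flow to choose. A ranking is worth exactly $\rho_k$. Order $\log k$ linear measurements give a constant PoA, and beyond that the loss falls quadratically, at least up to $q=\sqrt k$.

For fixed $q\ge1$, our leading constants differ by the factor $(q+1)/q$. Closing that gap remains open, as do the tradeoffs for randomized mechanisms and noisy measurements.
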